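\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\numberwithin{equation}{section}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{On an Exponential Speedup of the Multiplicative Algorithm for Bayesian D-optimal Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the multiplicative algorithm of Silvey, Titterington and Torsney (1978), with a large exponent inserted at regular intervals, computes a Bayesian D-optimal design to accuracy $\epsilon$ in $O(\log^2(1/\epsilon))$ iterations, on a continuous design space or on any sufficiently fine grid. For the monotonic updates of Dette, Pepelyshev and Zhigljavsky (2008) the count is of order $1/\epsilon$, and we find the exact constant. Both results hold under a nondegeneracy condition, which we prove to be generic for finitely supported priors.
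\end{abstract}

\section{Introduction}
The algorithm of Silvey et al.\ (1978) multiplies each design weight by a power of the sensitivity function and renormalizes. The power is traditionally at most one, which ensures monotonicity (Yu 2010a). Dette et al.\ (2008) lengthen the step by shifting the sensitivity function, and Yu (2010c) proves that their version is monotonic for Bayesian D-optimality. Yu (2010c) also points out the main weakness of these methods. Mass moves very slowly between neighboring design points, and a heuristic argument suggests that shifting gains at most a factor of two. This paper determines the cost of that weakness exactly, and removes it without leaving the original family of updates.

On $n$ design points, the basic algorithm has error $O(t^{-1}\log n)$ after $t$ iterations (Cohen, Cousins, Lee and Yang 2019; Zhao 2022; Chu and Li 2026). Its eventual linear rate (Yu 2010b) degenerates as the grid is refined. For multiplicative gradient methods on a continuum, Chizat (2022a) obtains the rate $O(t^{-1}\log t)$, or $O(t^{-2}\log t)$ with momentum, and gives lower bounds for particular examples. Pouchol and Verdier (2020) study the formation of point masses by the related EM algorithm. The usual remedies add moves of another kind, such as exchanges between neighbors (Yu 2011). Under nondegeneracy conditions similar to ours, linear convergence on spaces of measures is known for methods that solve a weight optimization problem at every step (Flinth, de Gournay and Weiss 2021; Pieper and Walter 2021) or that move the support points (Chizat 2022b).

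Our main result is that a polylogarithmic iteration count can be obtained by changing only the exponent. The resulting algorithm uses no subproblems, no derivatives in the design variable and no notion of neighbor. The bound is global, and its constants do not depend on the grid.

Alternating long and short steps is an established way of handling separated time scales (Gear and Kevrekidis 2003; Kelner et al.\ 2022). The closest precedent is Davis, Drusvyatskiy and Jiang (2024). They follow a run of short gradient steps by a Polyak step, and obtain a local $O(\log^2(1/\epsilon))$ bound for Euclidean problems with quartic growth. In our setting the optimum typically has infinite relative entropy with respect to every iterate, and the slow directions form an infinite-dimensional space. We handle this by adding two correction terms to the entropy argument of Csisz\'ar and Tusn\'ady (1984).

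Section~2 states the results and compares them with the computations of Yu (2010c). Sections~3--5 contain the proofs.

\section{Theoretical Results and Illustration}
Let $\X$ be a compact metric space and let the prior $\pi$ have compact support $\Theta$. The $m\times m$ information matrix $A(x,\theta)$ is nonnegative definite and continuous on $\X\times\Theta$. A design is a probability measure $\xi$ on $\X$. Put $M(\xi,\theta)=\int A(x,\theta)\dd\xi(x)$ and
$$\phi(\xi)=\int\log\det M(\xi,\theta)\dd\pi(\theta),\qquad d(x,\xi)=\int\tr\left(M^{-1}(\xi,\theta)A(x,\theta)\right)\dd\pi(\theta).$$
We assume that $\phi^*=\max\phi$ is finite. By strict concavity, all optimal designs have the same matrix $M_*(\theta)$, and hence the same sensitivity function $d_*(x)$. We assume that $M_*$ is nonsingular on $\Theta$, which is automatic when $\Theta$ is finite. By the equivalence theorem (Whittle 1973),
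$$q(x)\equiv 1-d_*(x)/m$$
is nonnegative and vanishes on the support of every optimal design. We regard $A(x)=A(x,\cdot)$ as an element of the space of symmetric matrix functions of $\theta$, with inner product
$$\langle U,U'\rangle=\frac1m\int\tr\left(M_*^{-1}UM_*^{-1}U'\right)\dd\pi$$
and norm $|\cdot|$.

Both algorithms below start from a design $\xi_0=\mu$, whose support $\X_0\subset\X$ is the set of candidate points. They stop at the first $t$ for which
\begin{equation}
\label{stop}
\max_{x\in\X_0}d(x,\xi_t)\le m+\epsilon.
\end{equation}
The first is the algorithm of Dette et al.\ (2008) and Yu (2010c).

\medskip
\noindent{\bf Algorithm I}
\begin{description}
\item For $t=0,1,\ldots$, choose $0\le\alpha_t\le\frac12\min_{x\in\X_0}d(x,\xi_t)$ and set
$$\xi_{t+1}({\rm d}x)=\frac{d(x,\xi_t)-\alpha_t}{m-\alpha_t}\,\xi_t({\rm d}x).$$
\end{description}

\noindent{\bf Algorithm II}
\begin{description}
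\item Fix $\beta\in(0,1]$ and let $N=\lceil\beta^{-1}\log(1/\epsilon)\rceil$.
\item For $t=0,1,\ldots$, let $\Delta_t=\max_{x\in\X_0}d(x,\xi_t)/m-1$ and set
$$\xi_{t+1}({\rm d}x)\propto d(x,\xi_t)^{\delta_t}\,\xi_t({\rm d}x),\qquad
\delta_t=\begin{cases}\max\{1,\beta/\Delta_t\}&\text{if $N+1$ divides $t+1$},\\ 1&\text{otherwise}.\end{cases}$$
\end{description}

The quantity $\Delta_t$ is already needed for (\ref{stop}), so the two algorithms have essentially the same cost per iteration. We analyze Algorithm~II under the following condition.

\medskip
\noindent{\bf Condition R.} There is a finite-dimensional space $V$ such that (i) for every optimal design, the $A(x)$ with $x$ in its support span $V$; and (ii) ${\rm dist}(A(x),V)^2$ is bounded on $\X$ by a constant multiple of $q(x)$.
\medskip

For example, Condition~R holds if the optimal design is unique and finitely supported, $A$ is Lipschitz in $x$, and $q$ grows at least quadratically with the distance from the support.

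\begin{theorem}
\label{thm1}
Assume Condition~R. There are positive constants $\beta_0,c_0,C_0$, depending only on $(\X,A,\pi)$, with the following property. Let $\beta\le\beta_0$, $\epsilon\le1/2$ and $n\ge2$, and suppose that some design $\nu\le n\mu$ satisfies $\phi(\nu)\ge\phi^*-c_0\beta\epsilon$. Then Algorithm~II stops within
$$C_0\,\beta^{-2}\log(1/\epsilon)\log(n/\epsilon)$$
iterations.
\end{theorem}

If $\mu$ is uniform on $n$ points, then every design on $\X_0$ satisfies $\nu\le n\mu$. The hypothesis then asks only that the candidate set be rich enough for the requested accuracy. For a continuum or a very fine grid, $n$ can be taken polynomial in $1/\epsilon$; see Corollary~\ref{cor1}.

For the comparison with Algorithm~I we specialize to smooth models on a cube.

\medskip
\noindent{\bf Condition S.} $\X=[0,1]^k$, and the $x$-derivatives of $A$ up to order three are continuous on $\X\times\Theta$. The optimal design is unique, with weights $p_1^*,\ldots,p_J^*>0$ at points $x_1,\ldots,x_J$, and $q>0$ elsewhere. Near $x_j$, let $y\in\mathbb{R}^{k_j}$ be the displacement in those coordinates of $x_j$ that lie in $(0,1)$, and let $z\in[0,\infty)^{k-k_j}$ be the inward displacement in the others. Then $H_j=\nabla_y^2q(x_j)$ is positive definite, and all entries of $b_j=\nabla_zq(x_j)$ are positive.
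\medskip

Condition~S implies Condition~R. Let $\mu_h$ be the uniform design on $\{0,h,2h,\ldots,1\}^k$, and let $\mu_0$ be Lebesgue measure. Define
$$\lambda_j(s)=\frac{k_j}{2}+\sum_{l=1}^{k-k_j}\frac{sb_{jl}}{\exp(sb_{jl})-1},$$
which decreases from $\lambda_j(0)=k-k_j/2$ to $\lambda_j(\infty)=k_j/2$.

\begin{theorem}
\label{thm2}
Assume Condition~S. Run Algorithm~I from $\mu_h$ without stopping, and put $\tau_t=\sum_{s<t}m/(m-\alpha_s)$. As $t\to\infty$ and $th^2\to0$, uniformly in the choice of the $\alpha_s$,
\begin{align}
\phi^*-\phi(\xi_t)&=\frac{m}{\tau_t}\Big(\sum_jp_j^*\lambda_j(\tau_th)+o(1)\Big),\label{law1}\\
\max_{x\in\X_0}d(x,\xi_t)-m&=\frac{m}{\tau_t}\Big(\max_j\lambda_j(\tau_th)+o(1)\Big).\label{law2}
\end{align}
\end{theorem}

The shifts enter only through $\tau_t\in[t,2t]$. This makes the factor of two in Yu (2010c) precise.

\begin{corollary}
\label{cor1}
Assume Condition~S, with some $x_j$ not a vertex of the cube. Let $\mu=\mu_h$, $\epsilon\to0$ and $h^2=o(\epsilon)$. Then Algorithm~II, with $\beta\le\beta_0$ fixed, stops within $O(\log^2(1/\epsilon))$ iterations. The stopping time $T_\epsilon$ of Algorithm~I is of exact order $1/\epsilon$. If $\alpha_t=\frac a2\min_{\X_0}d(\cdot,\xi_t)$ with $a\in[0,1]$, and $\alpha_*=\frac a2\min d_*$, then
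\begin{equation}
\label{count}
\epsilon T_\epsilon\to\begin{cases}(m-\alpha_*)\max_j(k-k_j/2)&\text{if }h=o(\epsilon),\\ (m-\alpha_*)\max_jk_j/2&\text{if }\epsilon=o(h).\end{cases}
\end{equation}
\end{corollary}

For $a=0$ the limit depends on the model and the prior only through $m$ and the dimensions $k_j$. The next result shows that Condition~S holds for almost every choice of a variance function.

\begin{theorem}
\label{thm3}
Let $\Theta$ be finite, let $\X=[0,1]^k$, and let $A$ be three times continuously differentiable in $x$. Put $J_0=1+|\Theta|m(m+1)/2$. For Lebesgue almost every polynomial $\Gamma$ of degree at most $3J_0+2$ that is positive on $\X$, the model with information $A(x,\theta)/\Gamma(x)$ satisfies Condition~S.
\end{theorem}

A classical instance of Condition~S is polynomial regression on an interval. On $[-1,1]$, $q$ is proportional to $(1-x^2)P_{m-1}'(x)^2$, where $P_{m-1}$ is the Legendre polynomial (Guest 1958). The results also apply to mixtures. If $m=1$, $A(x,\theta)$ is the likelihood of an observation $\theta$, and $\pi$ is the empirical distribution, then the optimal design is the maximum likelihood mixing distribution (Lindsay 1983), and Algorithm~I with $\alpha_t\equiv0$ is EM.

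For a numerical illustration, consider the logistic example of Yu (2010c). It has $m=2$ and $k=1$, and the computed design has mass at both endpoints and in one interior cluster. The second line of (\ref{count}) predicts a count that is affine in $a$ and close to $1/\epsilon$ at $a=0$. The counts reported there for $\epsilon=10^{-3}$ and $a=0,\frac14,\frac12,\frac34,1$ are
$$929,\quad 823,\quad 718,\quad 613,\quad 507.$$
For $\epsilon=10^{-4}$ and $a=0$ the count is $4112$. By then the interior cluster has almost collapsed to one grid point, and the requirement $h^2=o(\epsilon)$ is no longer reasonable. We have not verified Condition~S for this example.

\section{Convergence Rate of Algorithm II}
This section proves Theorem~\ref{thm1}. The letters $c$ and $C$, and the constants implied by $O(\cdot)$, are positive and depend only on $(\X,A,\pi)$. For a design $\xi$ write
$$r_\xi=d(\cdot,\xi)/m,\qquad u=r_\xi-1,\qquad g(\xi)=(\phi^*-\phi(\xi))/m.$$
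Note that $\int u\dd\xi=0$. Call $\xi$ nonsingular if $M(\xi,\theta)$ is nonsingular on $\Theta$. Since $r_\xi(x)=0$ only when $A(x)=0$, both algorithms preserve nonsingularity.

Lemma~\ref{lem1} collects three consequences of Jensen's inequality. The first is the minorization of Yu (2010c). The second is a matrix form of the inequality behind the argument of Csisz\'ar and Tusn\'ady (1984); see also Chu and Li (2026).

\begin{lemma}
\label{lem1}
Let $\nu$ and $\xi$ be nonsingular designs, and let $\nu^+$ be the design $r_\nu\nu$. Then
\begin{align}
g(\nu)-g(\xi)&\ge\int\log F\dd\nu^+\quad\text{if }\xi=F\nu,\label{j1}\\
\int\log r_\xi\dd\nu^+&\ge g(\xi)-g(\nu),\label{j2}\\
\int(r_\nu/r_\xi)\dd\nu^+&\le\int r_\nu\dd\xi.\label{j3}
\end{align}
\end{lemma}

\begin{proof}
Let $B=M^{-1/2}(\nu,\theta)$. Let $\gamma_l(\theta)$ and $e_l(\theta)$, $l=1,\ldots,m$, be the eigenvalues and a measurable orthonormal eigenbasis of $BM(\xi,\theta)B$. Give $(x,\theta,l)$ the joint law
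$$m^{-1}\,e_l^\top BA(x,\theta)Be_l\;\nu({\rm d}x)\,\pi({\rm d}\theta),$$
and put $\gamma=\gamma_l(\theta)$. Then $x$ has law $\nu^+$, while $\theta\sim\pi$ and $l$ is uniform and independent of $\theta$. Direct calculation gives
$$E\log\gamma=g(\nu)-g(\xi),\qquad E\gamma=\int r_\nu\dd\xi,\qquad E(\gamma^{-1}\mid x)=\frac{r_\xi(x)}{r_\nu(x)}.$$
If $\xi=F\nu$, then also $E(F(x)\mid\theta,l)=\gamma$, and Jensen's inequality yields (\ref{j1}). Jensen's inequality given $x$ yields (\ref{j3}), and also $\int\log(r_\xi/r_\nu)\dd\nu^+\ge g(\xi)-g(\nu)$. This implies (\ref{j2}), because $\int\log r_\nu\dd\nu^+$ is a relative entropy and hence nonnegative.
\end{proof}

By (\ref{j1}) with $F=r_\nu$, a step with exponent one does not increase $g$.

Lemma~\ref{lem2} separates the error into a fast part $v$ and a slow part $L$. Let $P$ be the orthogonal projection on $V$, and define
$$R=M(\xi,\cdot)-M_*,\qquad\rho=|R|,\qquad v=PR,\qquad L=\int q\dd\xi,\qquad S=|v|+L.$$
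Let $\Sigma(\xi)$ be the operator $U\mapsto\int\langle U,A(x)\rangle PA(x)\dd\xi(x)$ on $V$.

\begin{lemma}
\label{lem2}
Assume Condition~R and fix $\bar\delta\in[1,2)$, on which the constants may depend. There is $g_0>0$ such that every design with $g=g(\xi)\le g_0$ satisfies $M(\xi,\theta)\ge cI$ on $\Theta$, and
\begin{gather}
L+c\rho^2\le g\le L+C\rho^2,\qquad\rho^2\le|v|^2+CL,\label{gap}\\
u(x)=-q(x)-\langle v,A(x)\rangle+O\big(\rho\sqrt{q(x)}+\rho^2\big),\label{expand}\\
|u(x)+q(x)|\le q(x)/2+CS,\label{sandwich}\\
|v|\le C\Big(g+\int|u|\dd\xi\Big),\label{vbound}\\
\Big|v+\delta\int u\,PA\dd\xi\Big|\le(1-c)|v|+CL,\qquad1\le\delta\le\bar\delta.\label{contract}
\end{gather}
\end{lemma}

The vector on the left of (\ref{contract}) is the value of $v$ for the measure $(1+\delta u)\xi$.

\begin{proof}
The set of designs is weakly compact and $\phi$ is upper semicontinuous. Hence any sequence with $g\to0$ has a subsequence converging to an optimal design $\xi^*$. Along it, $M(\xi,\cdot)\to M_*$ uniformly and $\Sigma(\xi)\to\Sigma(\xi^*)$. The operator $\Sigma(\xi^*)$ is positive definite by Condition~R(i). Its eigenvalues are at most one. Indeed, writing $\tilde U=M_*^{-1/2}UM_*^{-1/2}$, the Cauchy--Schwarz inequality and $d_*\le m$ give
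$$\langle U,A(x)\rangle^2\le\frac1m\int\tr\big(\tilde U^2\tilde A(x)\big)\dd\pi,$$
and the right side has $\xi^*$-integral $|U|^2$. So for small $g_0$ we have $M(\xi,\theta)\ge cI$, $\Sigma(\xi)\ge cI$, and $\|I-\delta\Sigma(\xi)\|\le1-c$ for $1\le\delta\le\bar\delta$.

With $M=M(\xi,\theta)$ we have
$$g-L=\frac1m\int\big(\tr\tilde M-m-\log\det\tilde M\big)\dd\pi,$$
which lies between $c\rho^2$ and $C\rho^2$. Since $M_*\in V$, we have $R-v=\int(I-P)A\dd\xi$, and Condition~R(ii) gives $|R-v|^2\le CL$. This proves (\ref{gap}).

The identity
\begin{equation}
\label{inverse}
M^{-1}-M_*^{-1}=-M_*^{-1}RM_*^{-1}+M_*^{-1}RM^{-1}RM_*^{-1}
\end{equation}
gives $u=-q-\langle R,A\rangle+O(\rho^2)$, and $|\langle R-v,A\rangle|\le C\rho\sqrt q$ by Condition~R(ii). This is (\ref{expand}). Then (\ref{sandwich}) follows because $\rho^2\le CS$.

Finally, (\ref{expand}) and (\ref{gap}) give
$$\int u\,PA\dd\xi=-\Sigma(\xi)v+O(g).$$
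This implies (\ref{vbound}). It also implies (\ref{contract}), since $g\le C(L+|v|^2)$ and $|v|\le C\sqrt{g_0}$ can be made small.
\end{proof}

A long step need not bring the design closer, in relative entropy, to a near-optimal design. Lemma~\ref{lem3} shows that, up to $O(\beta^2)$, any loss is offset by a decrease in the logarithm of the slow error.

\begin{lemma}
\label{lem3}
Assume Condition~R. Let $g(\xi)\le\min\{g_0,2\Delta\}$, where $\Delta\ge\epsilon/m$ and $u\le\Delta$ on the support of $\xi$. Let $\beta\le1$ and $\delta=\beta/\Delta\ge1$. Put $Z=\int r_\xi^\delta\dd\xi$, and let $L'$ be the value of $L$ for the design $r_\xi^\delta\xi/Z$. Then, for a constant $\kappa>0$ depending only on $(\X,A,\pi)$,
$$\log Z+\kappa\beta\log\frac{L'+\beta\epsilon}{L+\beta\epsilon}\le C\beta^2.$$
\end{lemma}

\begin{proof}
Since $\int u\dd\xi=0$, we have $\int|u|\dd\xi\le2\Delta$. By (\ref{gap}) and (\ref{vbound}), $S\le C\Delta$. Hence
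\begin{equation}
\label{small}
\delta S\le C\beta,\qquad\delta(L+\beta\epsilon)\le C\beta.
\end{equation}
Define $W=\int q(1-e^{-\delta q/2})\dd\xi\in[0,L]$.

On the support of $\xi$ we have $\delta u\le1$, and $|\delta u|\le3\delta q/2+C\beta$ by (\ref{sandwich}). For $s\le1$ we have $e^s-1-s\le\min\{|s|,s^2\}$. Therefore
\begin{align*}
\log Z\le\int(e^{\delta u}-1-\delta u)\dd\xi&\le C\beta^2+C\int\min\{\delta q,\delta^2q^2\}\dd\xi\\
&\le C\beta^2+C\delta W\le C\beta^2+\frac{\kappa\beta W}{L+\beta\epsilon},
\end{align*}
where the last step uses (\ref{small}) and defines $\kappa$.

On the other hand, $Z\ge1$ by Jensen's inequality. So (\ref{sandwich}) and (\ref{small}) give
$$L'\le\int qe^{\delta u}\dd\xi\le e^{C\beta}\int qe^{-\delta q/2}\dd\xi=e^{C\beta}(L-W).$$
It follows that
$$\log\frac{L'+\beta\epsilon}{L+\beta\epsilon}\le C\beta-\frac{W}{L+\beta\epsilon}.$$
Multiply by $\kappa\beta$ and add to the bound on $\log Z$.
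\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
We use Lemma~\ref{lem2} with $\bar\delta=1$. A subscript $t$ refers to $\xi_t$. We consider only steps taken before the algorithm stops, so that $\Delta_t>\epsilon/m$.

Put $\eta=g(\nu)\le c_0\beta\epsilon/m$. For small $c_0$ we have $\eta\le\min\{g_0,\beta,\epsilon/m\}$. Thus $\nu$ and $\mu$ are nonsingular and $\nu^+\le Cn\mu$. Let
$$D_t=\int\log\frac{{\rm d}\nu^+}{{\rm d}\xi_t}\dd\nu^+\ge0,\qquad Z_t=\int r_t^{\delta_t}\dd\xi_t.$$
Then $D_0\le\log(Cn)$, and (\ref{j2}) gives
\begin{equation}
\label{entropy}
D_{t+1}-D_t\le-\delta_t(g_t-\eta)+\log Z_t,\qquad g_t\le\Delta_t+\eta\le2\Delta_t.
\end{equation}
Call a step short if $\delta_t=1$, in which case $Z_t=1$, and long otherwise.

{\it Localization.} While $g_t>2\beta$ we have $\Delta_t>\beta$, so the step is short and $D_t$ decreases by at least $\beta$. Hence, unless the algorithm has already stopped, there is $t_0\le\beta^{-1}\log(Cn)$ with $g_{t_0}\le2\beta$ and $D_{t_0}\le D_0$.

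A long step starts from a design with $g_t\le2\Delta_t\le2\beta$, and multiplies it by a factor at most $e^\beta$. It therefore changes the design by $O(\beta)$ in total variation. For small $\beta_0$, it changes $M$ (uniformly in $\theta$), $v$ and $g$ by $O(\beta)$. Short steps do not increase $g$. So $g_t\le C\beta\le g_0$ for all $t\ge t_0$, and Lemma~\ref{lem2} applies from $t_0$ on.

{\it A potential function.} Let $G_t=\log(L_t+\beta\epsilon)$ and
$$\Psi_t=D_t+\kappa\beta G_t+\kappa'\beta|v_t|,$$
where $\kappa'$ is a constant to be chosen. For a short step, (\ref{sandwich}) gives $L_{t+1}\le(1+CS_t)L_t$, and hence
$$G_{t+1}-G_t\le CS_t-(G_t-G_{t+1})_+.$$
Combine this with (\ref{entropy}) and (\ref{contract}). If $\kappa'$ is large enough, we get
$$\Psi_{t+1}-\Psi_t\le-g_t+\eta-\beta S_t+C\beta L_t-\kappa\beta(G_t-G_{t+1})_+.$$
For small $\beta_0$ we have $C\beta L_t\le g_t/2$. By (\ref{sandwich}), $\epsilon/m<\Delta_t\le CS_t$, so $\eta\le\beta S_t$ for small $c_0$. Thus every short step satisfies
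\begin{equation}
\label{short}
\Psi_{t+1}-\Psi_t\le-g_t/2-\kappa\beta(G_t-G_{t+1})_+.
\end{equation}
For a long step, $\delta_t\eta\le c_0\beta^2$ and $|v_{t+1}|\le|v_t|+C\beta$. So (\ref{entropy}) and Lemma~\ref{lem3} give
\begin{equation}
\label{long}
\Psi_{t+1}-\Psi_t\le-\delta_tg_t/2+C\beta^2.
\end{equation}
By (\ref{short}), this holds for short steps too.

{\it Progress in one cycle.} Let $N+1$ divide $t+1$, with $t-N\ge t_0$. Steps $t-N,\ldots,t-1$ are short, and $\delta_t\Delta_t\ge\beta$. We distinguish two cases.

Suppose $G_s\ge G_t+\log2$ for some $s\in[t-N,t]$. Then by (\ref{short}) the $N$ short steps decrease $\Psi$ by at least $\kappa\beta\log2$.

Otherwise $L_s\le2L_t+\beta\epsilon$ for all such $s$. Iterating (\ref{contract}), we obtain
$$\Delta_t\le CS_t\le C\big((1-c)^N+\beta\epsilon+L_t\big).$$
Here $(1-c)^N\le\epsilon^{c/\beta}\le2^{1-c/\beta}\epsilon$ when $\beta\le c$. For small $\beta_0$ the right side is therefore at most $\epsilon/(2m)+CL_t$. Hence $\Delta_t\le Cg_t$ and $\delta_tg_t\ge c\beta$.

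In both cases, (\ref{short}) and (\ref{long}) give
$$\Psi_{t+1}-\Psi_{t-N}\le-c\beta+C\beta^2\le-c\beta/2$$
for small $\beta_0$. But $\Psi_{t_0}\le\log n+C$, and $\Psi_t\ge\kappa\beta\log(\beta\epsilon)\ge-C\log(1/\epsilon)$ for all $t$. So at most $C\beta^{-1}\log(n/\epsilon)$ cycles are completed after $t_0$. Each has length $N+1\le C\beta^{-1}\log(1/\epsilon)$.
\end{proof}

\section{Convergence Rate of Algorithm I}
This section proves Theorem~\ref{thm2} and Corollary~\ref{cor1}. We assume Condition~S, and take $h$ small. Algorithm~I has the form
$$\xi_{t+1}=(1+\delta_tu_t)\xi_t,\qquad\text{where now }\ \delta_t=m/(m-\alpha_t)\in[1,2].$$
Write $f_t(r)=\log(1+\delta_t(r-1))$ and $A_j=A(x_j)$.

The $A_j$ form a basis of $V$. Indeed, $\langle A_j,M_*\rangle=1$, so the coefficients of any linear relation among them sum to zero, and a nontrivial relation would produce a second optimal design. Fix small disjoint neighborhoods $U_j$ of the $x_j$ on which $c(|y|^2+|z|)\le q\le1/8$ and
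\begin{equation}
\label{taylor}
q=\tfrac12y^\top H_jy+b_j^\top z+O(|y|^3+|y||z|+|z|^2).
\end{equation}
For large $T$ with $Th^2\le1$, let $\nu_T$ give mass $p_j^*$ to the box $\{|y|_\infty\le T^{-1/2},\,|z|_\infty\le T^{-1}\}$ at $x_j$, distributed in proportion to $\mu_h$. Then $M(\nu_T,\theta)=M_*(\theta)+O(T^{-1/2})$ uniformly, and
\begin{equation}
\label{nuT}
\nu_T\le CT^k\mu_h,\qquad g(\nu_T)\le C/T,\qquad r_{\nu_T}=1-q+O(T^{-1/2}).
\end{equation}

We first obtain the rate up to a logarithm.

\begin{lemma}
\label{lem4}
There are $\bar\delta<2$ and $t_0$ such that, for small $h$ and $t\ge t_0$, we have $\delta_t\le\bar\delta$, $g_t\le g_0$, and $|u_t|\le1/4$ on each $U_j$. If also $th^2\le1$, then
$$g_t+|v_t|\le C\,\frac{\log t}{t},\qquad\sum_{s<t}\rho_s\le C\sqrt{t\log t}.$$
\end{lemma}

\begin{proof}
Let $\bar\alpha=\alpha_t/m\le1/2$ and $\psi(r)=rf_t(r)/\delta_t-(r-1)$. Then $\psi(1)=\psi'(1)=0$ and
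$$\psi''(r)=(1-\bar\alpha)(r-2\bar\alpha)/(r-\bar\alpha)^2.$$
Thus $\psi\ge0$ on $[2\bar\alpha,\infty)$, which contains $r_t(\X_0)$. By (\ref{j1}), $g_t$ is nonincreasing; this is the argument of Yu (2010c).

For $r\ge1$ we have $\psi''(r)\ge(r-1)/(2r^2)$. So for each $\gamma>0$ there is $c_\gamma>0$ with $\psi(r)/r\ge c_\gamma(\log r-\gamma)_+$ for all positive $r\ge2\bar\alpha$. Define $D_t$ as in Section~3, with $\nu=\nu_T$. By (\ref{j3}) and (\ref{nuT}), $\int r_t^{-1}\dd\nu^+\le1+CT^{-1/2}$. Since $f_t(r)/\delta_t=1-1/r+\psi(r)/r$, (\ref{j2}) yields
\begin{equation}
\label{Ddrop}
\frac{D_t-D_{t+1}}{\delta_t}\ge c_\gamma(g_t-C/T-\gamma)_+-CT^{-1/2}.
\end{equation}
Fix $T$ large, depending on $\gamma$. While $g_t\ge2\gamma$, each step decreases $D_t$ by at least $c_\gamma\gamma/2$, and $D_0\le\log(CT^k)$. Hence $g_t<2\gamma$ after a number of steps that is bounded uniformly in small $h$. Since $\min d_*<m$, the first assertion follows, and we may take $g_{t_0}$ as small as we wish.

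Now take $T=t$, with $t$ large. By (\ref{Ddrop}), $D_{t_0}\le C\log t$. On the support of $\nu_t$ we have, for $s\ge t_0$,
$$f_s(r_s)\ge\delta_s\log r_s-Cu_s^2,\qquad|u_s|\le C(|v_s|+g_s+1/t),$$
the latter by (\ref{sandwich}). With sums over $t_0\le s<t$, (\ref{contract}) gives $\sum|v_s|^2\le C+C\sum g_s^2$. Summing (\ref{j2}), we find
$$\sum g_s\le D_{t_0}+C+C\sum g_s^2,$$
where $C$ does not depend on $t_0$. The last term can be absorbed when $g_{t_0}$ is small. By monotonicity, $g_t\le Ct^{-1}\log t$. The other two bounds follow from (\ref{contract}) and (\ref{gap}).
\end{proof}

These bounds suffice for Laplace's method. Let $\ell_t=\sum_{s<t}f_s(r_s)$, which on $\X_0$ is the log density of $\xi_t$ with respect to $\mu_h$. Let $E_j$ denote expectation under $\xi_t(\cdot\mid U_j)$, and put
$$w_{j,t}=\nabla_y\ell_t(x_j),\qquad\chi_t=t^{-1/3}+th^2.$$

\begin{lemma}
\label{lem5}
Let $t$ be large and $th^2\le1$. Then $|w_{j,t}|\le C\sqrt{t\log t}$. All but $O(t^{-3})$ of the mass of $\xi_t$ lies in the sets $K_j=\{|y|^2+|z|\le C_1t^{-1}\log t\}$, for a constant $C_1$, and
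\begin{align}
E_jy&=H_j^{-1}w_{j,t}/\tau_t+O(\chi_t/\sqrt t),\label{mean}\\
\tau_tE_jq&=\lambda_j(\tau_th)+O(\chi_t+|w_{j,t}|^2/t).\label{energy}
\end{align}
\end{lemma}

\begin{proof}
First consider $s<t_0$. Since $M(\xi_s,\theta)\le CI$, we have $r_s\ge c$ on $U_j$. Also $1+\delta_su_s\ge r_s/2$ on $\X_0$. By induction $M(\xi_s,\theta)\ge cI$, so $r_s$ has bounded derivatives. For small $h$ it follows that $f_s(r_s)$ is well defined on all of $U_j$, with bounded $C^2$ norm. For $s\ge t_0$, the $C^2$ norm of $f_s(r_s)-f_s(1-q)$ on $U_j$ is $O(\rho_s)$.

By Lemma~\ref{lem4}, the function $\ell_t-\sum_{s<t}f_s(1-q)$ therefore has $C^2$ norm $O(\sqrt{t\log t})$ on $U_j$. This bounds $w_{j,t}$. Moreover
$$-\tau_tq-Ctq^2\le\sum_{s<t}f_s(1-q)\le-\tau_tq\quad\text{on }U_j.$$
Outside the $U_j$, we have $\ell_t\le\sum_{s<t}\delta_su_s\le-ct$ on $\X_0$. On $U_j$,
$$\ell_t(x)-\ell_t(x_j)\le-ct(|y|^2+|z|)+C\log t.$$
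On the box defining $\nu_t$, whose $\mu_h$-mass is at least $ct^{-k}$, the same difference is at least $-C\sqrt{\log t}$. Hence $U_j\setminus K_j$ has conditional probability $O(t^{-3})$ if $C_1$ is large.

On $K_j$, (\ref{taylor}) gives
$$\ell_t(x)-\ell_t(x_j)=-\tfrac12\tau_ty^\top H_jy+w_{j,t}^\top y-\tau_tb_j^\top z+O\big(t^{-1/2}\log^{3/2}t\big).$$
Drop the error term, and consider the resulting probability law on the grid extended to $\mathbb{R}^{k_j}\times[0,\infty)^{k-k_j}$, or on that whole set if $h=0$. Its tails outside $K_j$ are negligible by the same estimates. So using this law changes the expectations of $\sqrt{\tau_t}\,y$, $\tau_tyy^\top$ and $\tau_tz$ by $O(t^{-1/3})$.

Under this law $z_l$ is geometric or exponential, and the mean of $\tau_tb_{jl}z_l$ is the $l$th summand of $\lambda_j(\tau_th)$. The vector $\sqrt{\tau_t}\,y-H_j^{-1}w_{j,t}/\sqrt{\tau_t}$ has the $N(0,H_j^{-1})$ density restricted to a translated lattice of spacing $h\sqrt{\tau_t}\le\sqrt2$. By Poisson summation, its first and second moments are $O(th^2)$ and $H_j^{-1}+O(th^2)$, uniformly in the translation. This gives (\ref{mean}) and, with (\ref{taylor}), (\ref{energy}).
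\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
We first show that $w_{j,t}=o(\sqrt t)$. Let $p_j=\xi_t(U_j)$, and let $\partial A_j$ be the row of $y$-derivatives of $A$ at $x_j$. By Lemma~\ref{lem5},
$$R_t=\sum_j(p_j-p_j^*)A_j+\sum_jp_j\,\partial A_j\,E_jy+O(t^{-1}\log t).$$
Since the $A_j$ are linearly independent, $p_j-p_j^*=O(\sqrt{t^{-1}\log t})$. For $w=(w_1,\ldots,w_J)$ define
$$Q(w)=(I-P)\sum_jp_j^*\,\partial A_jH_j^{-1}w_j.$$
Using (\ref{mean}) and the bound on $v_t=PR_t$ from Lemma~\ref{lem4}, we get
\begin{equation}
\label{residual}
R_t=Q(w_t)/\tau_t+O(\chi_t/\sqrt t).
\end{equation}
By (\ref{inverse}), $\nabla_yr_t(x_j)=-\langle R_t,\partial A_j\rangle^\top+O(\rho_t^2)$. Also $f_t'(r_t(x_j))=\delta_t+O(\rho_t)$. Hence
$$w_{j,t+1}=w_{j,t}-\frac{\delta_t}{\tau_t}\langle Q(w_t),\partial A_j\rangle^\top+O(\chi_t/\sqrt t).$$
In the inner product $\sum_jp_j^*w_j^\top H_j^{-1}w_j'$, the map $w\mapsto(\langle Q(w),\partial A_j\rangle^\top)_j$ has bilinear form $\langle Q(w),Q(w')\rangle$. It is thus self-adjoint and nonnegative definite, and the linear part of the recursion is nonexpansive for large $t$. Therefore
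$$|w_t|\le C+C\sum_{1\le s<t}\chi_s/\sqrt s\le C\chi_t\sqrt t.$$
By (\ref{residual}), $\rho_t\le C\chi_t/\sqrt t$. As $\chi_t\to0$, (\ref{gap}) and (\ref{energy}) now give (\ref{law1}).

For (\ref{law2}), define $\bar v_t\in V$ by $\langle\bar v_t,A_j\rangle=-\lambda_j(\tau_th)/\tau_t$ for all $j$. Let $\Sigma_*$ be the operator $\Sigma$ at the optimal design. We have $\Sigma(\xi_t)-\Sigma_*=O(\sqrt{t^{-1}\log t})$ and $\rho_t\sqrt{L_t}+\rho_t^2=o(1/t)$. So (\ref{expand}) and Lemmas~\ref{lem4} and~\ref{lem5} give
$$\int u_t\,PA\dd\xi_t=-\sum_jp_j^*\frac{\lambda_j(\tau_th)}{\tau_t}A_j-\Sigma_*v_t+o(1/t)=-\Sigma_*(v_t-\bar v_t)+o(1/t).$$
Since $\lambda_j(s)$ and $s\lambda_j'(s)$ are bounded, $\bar v_{t+1}-\bar v_t=O(t^{-2})$. Thus
$$v_{t+1}-\bar v_{t+1}=(I-\delta_t\Sigma_*)(v_t-\bar v_t)+o(1/t),$$
where $\|I-\delta_t\Sigma_*\|\le1-c$. Iterating from $\lfloor t/2\rfloor$ to $t$ shows that $v_t-\bar v_t=o(1/t)$. By (\ref{expand}),
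$$u_t(x_j)=\lambda_j(\tau_th)/\tau_t+o(1/t).$$
If $x_j$ is the support point nearest to $x$, then $q(x)\ge c|x-x_j|^2$ and
$$u_t(x)=u_t(x_j)-q(x)+O(\rho_t|x-x_j|)\le u_t(x_j)+C\rho_t^2.$$
At a grid point with $z=0$ and $|y|_\infty\le h$, the same expansion gives $u_t(x)\ge u_t(x_j)-C(h^2+\rho_t^2)$. Both errors are $o(1/t)$, which proves (\ref{law2}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
For Algorithm~II, apply Theorem~\ref{thm1} with $\nu=\nu_T$, where $T$ is a large multiple of $1/(\beta\epsilon)$. By (\ref{nuT}) we may take $n=CT^k$.

For Algorithm~I, note that $1/2\le\max_j\lambda_j\le k$. Fix a large $t_1$. For $t\le t_1$ and small $h$, monotonicity and (\ref{law1}) give $g_t\ge c/t_1$. By (\ref{j2}) with $\nu=\nu_T$, we have $\max_{\X_0}u_t\ge g_t-C/T$, so the algorithm does not stop by time $t_1$ when $\epsilon$ is small. Hence $T_\epsilon\to\infty$. For $t=O(1/\epsilon)$ we have $th^2\to0$, and (\ref{law2}) shows that $T_\epsilon$ is of order $1/\epsilon$. For the stated shifts, $\alpha_t\to\alpha_*$ and $\tau_t/t\to m/(m-\alpha_*)$. Then (\ref{count}) follows from (\ref{law2}) at times $T_\epsilon-1$ and $T_\epsilon$.
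\end{proof}

\section{Genericity of Condition S}
\begin{proof}[Proof of Theorem~\ref{thm3}]
We use a standard dimension count. Let $\mathcal P$ be the space of polynomials of degree at most $3J_0+2$. Its members can match arbitrary values and first and second derivatives at any $J_0+1$ distinct points. To see this, multiply a quadratic by the cubes of $J_0$ affine functions, chosen to vanish at all the points but one.

Let $\Gamma\in\mathcal P$ be positive. By Carath\'eodory's theorem, the model $A/\Gamma$ has an optimal design $\xi$ with $J\le J_0$ support points. Let $\omega=\xi/\Gamma$, and let $r_\omega=d(\cdot,\omega)/m$ be computed from the original matrices $A$. For the model $A/\Gamma$ we then have $q=(\Gamma-r_\omega)/\Gamma$. At a zero of $q$, both $\Gamma-r_\omega$ and its $y$-gradient vanish. Its $y$-Hessian and $z$-gradient there are positive multiples of those of $q$, so they are nonnegative definite and nonnegative, respectively.

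Fix $J$ and the open faces of the cube that contain the support points. Then $\omega$ is described by $K=\sum_j(1+k_j)$ parameters. For a given $\omega$, the vanishing conditions at the support points impose $K$ independent affine constraints on $\Gamma$. There are three possible degeneracies.
\begin{enumerate}
\item Some $b_{jl}$ is zero. This is one further independent constraint.
\item Some $H_j$ is singular. This confines the $y$-Hessian of $\Gamma$ at $x_j$ to a finite union of manifolds of positive codimension.
\item The function $q$ has another zero, in a face of dimension $k_0$. This adds $k_0$ parameters and $k_0+1$ independent constraints.
\end{enumerate}
Locally, the values and derivatives of $\Gamma$ at the points can be completed to linear coordinates on $\mathcal P$ that vary smoothly with the points. The derivatives of $r_\omega$ up to order two are continuously differentiable in the parameters. In each of the three cases, therefore, $\Gamma$ lies in a countable union of $C^1$ images of manifolds of dimension less than $\dim\mathcal P$. Such a union is a null set.

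Outside these null sets, every optimal design with at most $J_0$ points has support equal to the zero set of $q$, with $H_j$ positive definite and $b_{jl}>0$. All optimal designs are supported on this finite set. If two of them differed, extending the segment between them would give an optimal design with a smaller support, which is impossible. So Condition~S holds.
\end{proof}

{\bf Remark 1.} The constant $\beta_0$ need not be known. Run Algorithm~II with $\beta=1/2,1/4,\ldots$, restarting from $\mu$ after $\beta^{-3}\log(1/\epsilon)\log(n/\epsilon)$ iterations. Suppose $\phi^*-\phi(\nu)$ is at most a sufficiently small multiple of $\epsilon$. By Theorem~\ref{thm1}, the procedure ends no later than the first run with $\beta\le\min\{\beta_0,1/C_0\}$, and its total cost is $O(\log(1/\epsilon)\log(n/\epsilon))$.

{\bf Remark 2.} A long step may decrease $\phi$, but its effect is limited even without Condition~R, because $\log Z_t\le\beta$. Let $\mu$ be uniform on $n$ points, and let the best design $\nu$ on $\X_0$ be nonsingular. If $I$ long steps have been taken and the last $t$ steps were short, then summing (\ref{j2}) gives
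$$\phi(\nu)-\phi(\xi)\le m(\log n+I\beta)/t$$
for the current design $\xi$.

{\bf Remark 3.} The constants in Theorem~\ref{thm1} depend on the conditioning of the problem, and we have not studied their size numerically. The theorem does not cover accuracies finer than the discretization error of $\X_0$, unless it is applied with $\X=\X_0$, in which case the constants depend on the grid. We do not know whether some choice of exponents gives a polylogarithmic count when Condition~R fails.

\section*{References}
\begin{description}
\item Chizat, L. (2022a). Convergence rates of gradient methods for convex optimization in the space of measures. {\it Open J. Math. Optim.} 3; arXiv:2105.08368.
\item Chizat, L. (2022b). Sparse optimization on measures with over-parameterized gradient descent. {\it Math. Program.} 194; arXiv:1907.10300.
\item Chu, C.-N. and Li, Y.-H. (2026). Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework. arXiv:2610.16335.
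\item Cohen, M. B., Cousins, B., Lee, Y. T. and Yang, X. (2019). A near-optimal algorithm for approximating the John ellipsoid. {\it Proc. Conference on Learning Theory}.
\item Csisz\'ar, I. and Tusn\'ady, G. (1984). Information geometry and alternating minimization procedures. {\it Statist. Decisions}, Suppl.\ 1, 205--237.
\item Davis, D., Drusvyatskiy, D. and Jiang, L. (2024). Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791.
\item Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2008). Improving updating rules in multiplicative algorithms for computing D-optimal designs. {\it Comput. Statist. Data Anal.} 53, 312--320.
\item Flinth, A., de Gournay, F. and Weiss, P. (2021). On the linear convergence rates of exchange and continuous methods for total variation minimization. {\it Math. Program.} 190, 221--257.
\item Gear, C. W. and Kevrekidis, I. G. (2003). Projective methods for stiff differential equations: problems with gaps in their eigenvalue spectrum. {\it SIAM J. Sci. Comput.} 24, 1091--1106.
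\item Guest, P. G. (1958). The spacing of observations in polynomial regression. {\it Ann. Math. Statist.} 29, 294--299.
\item Kelner, J., Marsden, A., Sharan, V., Sidford, A., Valiant, G. and Yuan, H. (2022). Big-step-little-step: efficient gradient methods for objectives with multiple scales. {\it Proc. Conference on Learning Theory}.
\item Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. {\it Ann. Statist.} 11, 86--94.
\item Pieper, K. and Walter, D. (2021). Linear convergence of accelerated conditional gradient algorithms in spaces of measures. {\it ESAIM Control Optim. Calc. Var.} 27; arXiv:1904.09218.
\item Pouchol, C. and Verdier, O. (2020). The ML-EM algorithm in continuum: sparse measure solutions. {\it Inverse Problems} 36; arXiv:1909.01966.
\item Silvey, S. D., Titterington, D. M. and Torsney, B. (1978). An algorithm for optimal designs on a finite design space. {\it Comm. Statist. Theory Methods} 7, 1379--1389.
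\item Whittle, P. (1973). Some general points in the theory of optimal experimental design. {\it J. Roy. Statist. Soc. B} 35, 123--130.
\item Yu, Y. (2010a). Monotonic convergence of a general algorithm for computing optimal designs. {\it Ann. Statist.} 38; arXiv:0905.2646.
\item Yu, Y. (2010b). Strict monotonicity and convergence rate of Titterington's algorithm for computing D-optimal designs. {\it Comput. Statist. Data Anal.} 54; arXiv:1001.3859.
\item Yu, Y. (2010c). On a multiplicative algorithm for computing Bayesian D-optimal designs. arXiv:1005.2355.
\item Yu, Y. (2011). D-optimal designs via a cocktail algorithm. {\it Statist. Comput.} 21; arXiv:0911.0108.
\end{description}

\end{document}
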